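\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\pd}{\mathrm{pd}}
\newcommand{\per}{\mathrm{per}}
\spnewtheorem{fact}{Fact}{\bfseries}{\rmfamily}

\begin{document}
\title{Cobham's Theorem without Independence:
Base Conversion and the Sets Recognizable
in Two Abstract Numeration Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Base conversion between two abstract numeration systems (ANSs) is the
order-preserving bijection between their regular languages. We characterize,
for every pair of ANSs, the sets of integers that are recognizable in both.
Each set $X$ recognizable in the first system has an associated integer $P$,
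and $X$ is recognizable in the second system if and only if a finite transducer
performs the conversion at the positions where $X$ fails to have period $P$.
No assumption on the two languages is needed. We also show that 1) a common
rec ognizable set that is not ultimately periodic forces a rational compression
ratio, which recovers the theorems of Cobham and Durand, 2) a recognizable set
without arbitrarily long periodic stretches determines its ANS up to
finite-state conversion, and 3) if one language satisfies a growth condition
met by the integer bases and the Fibonacci system, then two ANSs recognize the
same sets exactly when their conversion is finite-state.
\end{abstract}

\section{Introduction}
An ANS, as defined by Lecomte and Rigo \cite{LR}, writes the integer $n$ as the
$(n+1)$-th word of a regular language. Sin'ya \cite{Sinya} proposed the base
conversion between two ANSs as a compression method and derived its compression
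ratio from the growth of the two languages. A basic question about this map is
which regular sets of inputs have a regular set of outputs. Equivalently, which
sets of integers are recognizable in both systems?

For multiplicatively independent integer bases, Cobham \cite{Cobham} proved that
only the ultimately periodic sets are. B\`es \cite{Bes} extended this to Pisot
systems. Durand's theorem \cite{Durand} covers exponentially growing ANSs with
independent growth rates, that is, with an irrational compression ratio. Durand
and Rigo \cite{DR} proved bounded-gap results for other pairs of different
growth.

Dependent integer bases recognize the same sets, but dependent ANSs need not.
Even reordering the alphabet of one language can change the recognizable sets
\cite{LR}. The known results in the dependent case are partial. Pisot conditions
suffice for a finite-state conversion \cite{Frougny,CCDO}. B\'ar\'any
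\cite{Barany} showed that a translation preserving the regular relations of
\emph{all arities} in both directions is finite-state. Durand \cite{DurandHD0L}
compared two \emph{primitive} presentations of one word by means of return
words.

This paper answers the question for all pairs of ANSs. For $X\subseteq\nat$ and
$P\ge1$, the set of \emph{$P$-breaks} of $X$ is
\[
 \partial_PX:=\{n\in\nat \mid \text{exactly one of $n$ and $n+P$ is in $X$}\}.
\]
Our main result (see Theorem \ref{thm:main}, \S\ref{sec:main}) says that, for a
suitable $P$, a set $X$ recognizable in one system is recognizable in another if
and only if the conversion is finite-state on $\partial_PX$. Thus periodicity
and finite-state conversion account for all common recognizable sets. Along the
way we obtain a new proof of the Cobham--Durand theorem (see Theorem
\ref{thm:ratio}, \S\ref{sec:ratio}). We then show that, under a growth
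condition, a single set of integers determines an ANS up to finite-state
conversion (see Theorem \ref{thm:same}, \S\ref{sec:same}).

The proof compares the two systems on an interval by rescaling it to a real
interval. The parts that shrink to points are treated by induction on their
growth. The overlaps of \S\ref{sec:exp} are borrowed from the theory of
self-similar tilings \cite{Solomyak}. They are usually bounded by a Pisot
hypothesis. Here they are bounded by the aperiodicity of the common set.

\section{Preliminaries}
\subsection{Words and transducers}
We write $\per(w)$ for the least period of a word $w$. If $w$ occurs in some
word at two positions at distance $\delta>0$, then $\per(w)\le\delta$. We use
the following consequence of the Fine--Wilf theorem.

\begin{fact}[\cite{FW}]\label{fact:fw}
Let $u$ be a factor of $v$ with $|u|\ge2\per(v)$. Then $\per(u)=\per(v)$, and
this number divides the distance between any two occurrences of $u$ in $v$.
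\end{fact}

A relation between words is \emph{rational}, or \emph{finite-state}, if a
one-way nondeterministic finite transducer computes it. A relation between words
of equal length is \emph{synchronous} if it is a regular language over the
product alphabet. Rational relations preserve regularity and are closed under
union, inverse and composition. Synchronous relations include the lexicographic
order and are closed under Boolean operations and projections \cite{Sak}.

\subsection{Combinatorial complexity}
Let $C_L(k)$ be the number of words of length $k$ in $L$, and let
$C_L^{\le}(k):=\sum_{i\le k}C_L(i)$. For an infinite regular language with index
$\ind(L)$ and polynomial index $\pd(L)$, the function $C^\le_L(k)$ is
$\Theta(k^{\pd(L)}\ind(L)^k)$ if $\ind(L)>1$, and $\Theta(k^{\pd(L)+1})$ if
$\ind(L)=1$ \cite{Sinya}. We call $L$ \emph{exponential} or \emph{polynomial}
accordingly. A sequence is \emph{tame} if it is eventually equal to a
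polynomial, or is asymptotic to $ck^d\lambda^k$ with $c>0$, $d\in\nat$ and
$\lambda>1$.

\begin{fact}[\cite{SS}]\label{fact:tame}
Let $f$ be the counting function of a regular language, or an integer linear
recurrence sequence of polynomial growth. There is $p\ge1$ such that
$k\mapsto f(pk+i)$ is tame for every $i$.
\end{fact}

In particular, $C_L^\le(k)=ck^d+O(k^{d-1})$ for polynomial $L$, because this
function is nondecreasing.

\subsection{Abstract numeration systems}
\begin{definition}[\cite{LR,Sinya}]
An ANS $\CS=(L,A,<)$ consists of an infinite regular language $L$ over an
ordered alphabet $(A,<)$. The map $\rep_\CS:\nat\to L$ enumerates $L$ in radix
order, and $\val_\CS$ is its inverse. A set $X\subseteq\nat$ is
\emph{$\CS$-recognizable} if $\rep_\CS(X)$ is regular. The \emph{base
conversion} from $\CS$ to $\CS'=(L',A',<')$ is
$\conv:=\rep_{\CS'}\circ\val_\CS$.
\end{definition}

We add a new least letter $\#$ and work in $\tilde L:=\#^*L$. The value
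$\val(w)$ of $w\in\tilde L$ is then the number of lexicographically smaller
words of $\tilde L$ of the same length. Hence the successor relation is
synchronous, and $\partial_PX$ is recognizable whenever $X$ is. Throughout,
primed symbols refer to $\CS'$.

\begin{fact}[\cite{RM}, {\cite[Chap.~7]{AS}}]\label{fact:morphic}
The characteristic word of a recognizable set is the image, under a
letter-to-letter map $\psi$, of a fixed point $\varphi^\omega(\sigma_0)$ of a
nonerasing morphism $\varphi$.
\end{fact}

\begin{definition}
Let $x$ be the characteristic word of $X$. An integer $P\ge1$ is
\emph{admissible} for $X$ if it is a multiple of $|v|$ for every primitive word
$v$ all of whose powers are factors of $x$.
\end{definition}

The first part of the next lemma adapts a classical argument on repetitions in
D0L systems \cite{ER,KS}.

\begin{lemma}\label{lem:P}
Every recognizable set $X$ has an admissible integer. For every admissible $P$,
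the characteristic word $z$ of $\partial_PX$ has the following property:
\begin{itemize}
\item[\rm(A)] no word containing the letter $1$ has all its powers in $z$.
\end{itemize}
\end{lemma}
\begin{proof}
We use Fact \ref{fact:morphic}. A letter is \emph{bounded} if its iterated
images have bounded length, and \emph{growing} otherwise. Replace $\varphi$ by a
power such that, for every letter $\sigma$, the words $\varphi(\sigma)$ and
$\varphi^2(\sigma)$ contain the same letters, have the same first and the same
last growing letter, and are equal if $\sigma$ is bounded.

For growing $\sigma$ and $k\ge2$, the longest suffix of $\varphi^k(\sigma)$ made
of bounded letters has the form $s_2\,\varphi(s_2)^{k-2}\varphi(s_1)$, where
$s_1,s_2$ depend only on $\sigma$. Prefixes behave symmetrically. A maximal run
of bounded letters in $\varphi^k(\sigma_0)$ consists of such a suffix, a word of
bounded length, and such a prefix. So there is a finite set $F$ of nonempty
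words such that long runs contain high powers of a member of $F$.

Let $v$ be primitive with all its powers in $x$. For each $k\ge1$, the word
$v^\omega$ contains $\psi\varphi^k(u)$ for arbitrarily long factors $u$ of the
fixed point. If, for some $k$, infinitely many of these $u$ have only bounded
letters, then $v^\omega$ contains all powers of $\psi\varphi(s)$ for some
$s\in F$. Otherwise $v^\omega$ contains $\psi\varphi^k(\sigma)$ for infinitely
many $k$ and a fixed growing letter $\sigma$. Passing to a letter of its image,
we may assume that $\sigma$ occurs in $\varphi(\sigma)$, and then this holds for
all $k$. Periodic words with arbitrarily long common factors have the same least
period. Hence each $s$ and each $\sigma$ accounts for at most one value of
$|v|$, and an admissible $P$ exists.

Suppose that $z$ has period $\pi$ on arbitrarily long intervals. On these
intervals, away from their right ends,
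$x_{n+\pi P}-x_n\equiv\sum_{i<\pi}z_{n+iP}\pmod 2$ has period $\pi$ in $n$. So
$x$ has period $2\pi P$ there. Only finitely many words have length $2\pi P$.
Therefore $x$ has period $P$ on all sufficiently long such intervals, and $z$
vanishes on them. \qed
\end{proof}

\section{Segments and their shadows}
In this section and in \S\ref{sec:between}, $Z$ is an infinite set that is
recognizable in both $\CS$ and $\CS'$, and its characteristic word $z$ satisfies
(A). The elements of $Z$ are called \emph{points}. A \emph{gap} is the interval
between two consecutive points.

\subsection{Rays and segments}\label{sec:rays}
\begin{definition}
An \emph{$\CS$-ray} is a sequence of points $a(K)$, defined for large $K$, such
that $a(K)=\val(w_K)$ for words $w_K\in\tilde L$ of length $K$ that form a
regular language. A \emph{common ray} is both an $\CS$-ray and an $\CS'$-ray.
The \emph{segment} between $\CS$-rays $a\le b$ is the regular language
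\[
 R=\{w\in\tilde L\mid \val(w)\in Z,\ a(|w|)\le\val(w)\le b(|w|)\}.
\]
Its \emph{span} is $b-a$. We write $R\sqsubseteq R'$ if the interval of $R$ lies
in that of the $\CS'$-segment $R'$ for all large $K$.
\end{definition}

The closure properties of synchronous relations give the following facts about
rays of one system.
\begin{itemize}
\item The minimum and maximum of two rays are rays, and their distance is the
counting function of a regular language. If this distance is bounded, the factor
of $z$ between them is ultimately periodic in $K$.
\item If $a$ is a ray, each $b(K)$ is a point with a representation of length
$K$, and $b-a$ is ultimately periodic, then $b$ is a ray.
\end{itemize}

To \emph{pass to progressions} means to choose $p$ and treat each residue $i$ of
the length modulo $p$ separately. Words are cut into one block of length $p+i$
followed by blocks of length $p$. The blocks become the letters, and $K$ counts
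blocks. Values are still lexicographic ranks. Being regular, being synchronous
and being a ray can all be checked on each residue separately.

Fix a DFA that recognizes both $\tilde L$ and $R$, with two sets of accepting
states. Consider the words of length $k$ accepted for $\tilde L$ from a state
$q$, in lexicographic order, and let $C_q(k)$ be their number. Write $1$ for
each one accepted for $R$ and $0$ for each other one, and delete the leading and
trailing zeros. We call the resulting word $W_q(k)$.

A state is \emph{live} if $W_q(k)$ is nonempty for all $k\ge1$. A \emph{node} of
depth $j$ is a word $u$ of length $j$ leading to a live state $q$, and its
\emph{children} are the nodes $u\sigma$. We use the same term for their states.
For $K>j$, the \emph{tile} of $u$ is the least interval containing the values of
the words of $R$ with length $K$ and prefix $u$. The factor of $z$ on this tile
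is $W_q(k)$, where $k=K-j$ is called the \emph{height}. Two consecutive children
$u\sigma$ and $u\tau$ of height $k$ are separated by a gap. Its length $g_t(k)$
depends only on $k$ and on the \emph{kind} $t=(q,\sigma,\tau)$.

After passing to progressions we may assume that $R$ is \emph{normal}:
\begin{itemize}
\item[(N1)] A state that is not live accepts no nonempty word for $R$. A state
reachable from $q$ by a nonempty word is reachable from $q$ by one letter.
\item[(N2)] The sequences $|W_q(k)|$ and $g_t(k)$ are tame.
\item[(N3)] For $k\ge1$, the sequences $C_q(k)$ satisfy a common linear
recurrence with nonzero characteristic roots.
\end{itemize}
Indeed, let $M$ be the adjacency matrix. Take $p$ larger than the number of
states, such that $M^p$ is idempotent as a Boolean matrix and Fact
\ref{fact:tame} applies to all $|W_q|$ and all gap lengths between two initial
letters. The new gap lengths are subsequences of these along progressions of
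difference $p$. Multiples of $p$ also work, so finitely many segments can be
made normal together. In a normal segment, the tiles of each depth partition the
points. Every gap either has one of the kinds $t$ or lies in a tile of height
$1$, in which case its length is bounded.

Suppose that the span is unbounded. It is then asymptotic to a positive multiple
of some $\rho(K)=K^d\lambda^K$ with $\lambda\ge1$, called the \emph{order} of
$R$. The \emph{pieces} of depth $j$ are the tiles of that depth and the gaps
between them. Put the origin at the left end of $R$, divide by $\rho(K)$, and
let $K\to\infty$. By (N2), each piece converges to a real interval, its
\emph{shadow}. A piece is \emph{large} if its shadow has positive length, and
\emph{small} otherwise. The ends of shadows are called \emph{vertices}.

A tile of depth $j$ and state $q$ has a shadow of length $c_q\lambda^{-j}$, and
we call $q$ large if $c_q>0$. A gap of kind $t$ that first appears at depth $j$
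has a shadow of length $c_t\lambda^{-j}$. When $R\sqsubseteq R'$ have the same
order, we use the origin of $R'$ for both.

\subsection{Exponential segments}\label{sec:exp}
Here $\lambda>1$, so the shadows of tiles shrink as the depth grows.

\begin{remark}\label{rem:gap}
For $c>0$ there is a depth at which, for large $K$, all tiles are shorter than
$c\rho(K)$. Any gap of length at least $c\rho(K)$ in the segment is therefore
one of the finitely many pieces of that depth.
\end{remark}

Let $R\sqsubseteq R'$ be normal segments with the same left end and the same
exponential order. For a node $u$, let $\beta_u(k)$ count the words of
$\tilde L$ of length $|u|+k$ whose prefix of length $|u|$ precedes $u$. The
\emph{type} of a pair $(u,u')$ of nodes of equal depth consists of their states
and the sequence
\[
 \Delta(k):=\beta_u(k)-\beta'_{u'}(k)\qquad(k\ge1).
\]
This sequence is an integer combination of the $C_q$ and $C'_{q'}$. By (N3),
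there is $D$ such that any $D$ consecutive values determine $\Delta$. The type
determines the types of the pairs of children. It also determines
$\val(uv)-\val'(u'v')$ for given nonempty suffixes $v,v'$ of equal length.

A pair of depth $j$ is an \emph{overlap} if its shadows meet in an interval of
positive length. Its \emph{width} is this length multiplied by $\lambda^j$, and
depends only on the type.

\begin{lemma}\label{lem:finite}
There are finitely many types of overlaps.
\end{lemma}
\begin{proof}
We first prove this for overlaps of width at least a given $\epsilon>0$. Choose
$m$ such that $c'_{q'}\lambda^{-m}<\epsilon/4$ for all $q'$, and consider the
pieces $m$ levels below $u'$. The intersection of the shadows of $u$ and $u'$
either meets one of these gaps in positive length, or contains one of these
large tiles in its interior. Suppose that there are infinitely many types. We
may fix the states $q,q'$ and the position of this piece below $u'$.

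If the piece is a gap, it lies in the tile of $u$ for large $K$. Remark
\ref{rem:gap}, applied to the state $q$, leaves finitely many possibilities for
its position below $u$. Each determines $\Delta(k)$ for large $k$, and hence the
type. This is a contradiction.

So the piece is a large tile, with state $s$ say. For each of our types and all
large $k$, the word $W'_s(k-m)$ occurs in $W_q(k)$ at position
$\theta(k)-\Delta(k)$, where $\theta$ does not depend on the type. These
positions, divided by $\rho(k)$, converge to numbers in a bounded interval.
Hence for every $\eta>0$ there are two distinct types with
$|\Delta_1(k)-\Delta_2(k)|\le\eta\rho(k)$ for large $k$. It follows that
\begin{equation}\label{eq:small}
 \per(W'_s(k-m))\le\eta\rho(k)
\end{equation}
for at least one of any $D$ consecutive large values of $k$.

The least period of a word is at least the length of any gap inside it, so there
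is no large gap below $s$. Thus every large state reachable from $s$ has a large
child. By (N1), some large child $s_1$ of $s$ is its own child. The periods
$\per(W'_{s_1}(k))$ are nondecreasing, so they are $o(\rho(k))$ by
\eqref{eq:small}. By Fact \ref{fact:fw} they are eventually constant,
contradicting (A).

It remains to bound the widths from below. Let $\epsilon_0$ be the least
positive constant $c_q$ or $c_t$ of either segment, divided by $\lambda$.
Consider an overlap of depth $j$ and width less than $\epsilon_0$. Its
intersection is not a whole shadow, so it has one end in common with each of the
two shadows. A vertex of depth $j+1$ inside either shadow is at distance at
least $\epsilon_0\lambda^{-j}$ from both ends of that shadow. So no such vertex
is inside the intersection, and a child overlap has the same intersection and a
greater width. The parent of an overlap is an overlap. Therefore every width is
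at least that of the root pair or of a child of an overlap of width at least
$\epsilon_0$. These have finitely many types. \qed
\end{proof}

Let $y$ be a vertex of $R$ other than its right end. At every large depth $j$,
exactly one large piece has a shadow starting at $y$. If this piece is
eventually a gap, let $a(K)$ be the left end of that gap. Otherwise the pieces
are tiles $u_j$, and $u_{j+1}$ is the first large child of $u_j$. This path is
ultimately periodic, and we let $a(K)$ be the first point of the tile $u_{K-1}$.
In both cases $a$ is an $\CS$-ray whose rescaled position tends to $y$. We call
it the \emph{right anchor} of $y$. The \emph{left anchor} is defined
symmetrically. Every small tile with shadow $\{y\}$ lies between the two
anchors. At an end of $R$, the end ray replaces the missing anchor in this
statement.

\begin{lemma}\label{lem:anchor}
Every anchor of $R$ is a common ray.
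\end{lemma}
\begin{proof}
Consider the right anchor $a$ of $y$. If it comes from a large gap, this gap is
a piece of $R'$ by Remark \ref{rem:gap}, so its ends are $\CS'$-rays.

Otherwise take, at each large depth $j$, the piece of $R'$ whose shadow contains
a right neighborhood of $y$. It is not a gap, since the right ends of the tiles
$u_i$ are points whose limiting positions decrease to $y$. So it is a tile
$u'_j$, and $(u_j,u'_j)$ is an overlap. Its type determines the next pair of
letters and the next type. By Lemma \ref{lem:finite}, both are ultimately
periodic in $j$. Hence the first point $a'(K)$ of $u'_{K-1}$ defines an
$\CS'$-ray. The difference $a(K)-a'(K)$ depends only on the type at depth $K-1$,
so it is ultimately periodic. \qed
\end{proof}

To compare segments of different orders we need a bound on periods that holds at
every large height. The next lemma concerns one segment only.

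\begin{lemma}\label{lem:period}
Let $R$ be normal, of exponential order $\rho$, and without large gaps. There
are a large state $s$ and $\eta>0$ such that $s$ is a child of every large state
reachable from $s$, and $\per(W_s(k))\ge\eta\rho(k)$ for all large $k$.
\end{lemma}
\begin{proof}
Every large state has a large child. Choose $s$ in a terminal strongly connected
component of the graph of large states. The first assertion follows from (N1).
The periods $\per(W_s(k))$ are nondecreasing, and they tend to infinity by (A).
It suffices to find $J$ such that
\begin{equation}\label{eq:hyp}
 \pi:=\per(W_s(k+J))\le|W_s(k)|/2
\end{equation}
holds for only finitely many $k$. We take a node with state $s$ as the root and
call tiles with state $s$ \emph{$s$-tiles}. For an interior vertex $y$, let
$\gamma_y(K)=o(\rho(K))$ be the distance between its anchors.

\emph{Case 1: some $\gamma_y$ is unbounded.} For large $j$, take the two large
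tiles of depth $j-1$ that meet at $y$, and the first child with state $s$ of
each. At height $k$, the distance between the left ends of these two $s$-tiles
is $\gamma_y(k+j)$ plus a term depending only on $k$ and on the states of the
two parents. These states have some period $p$ in $j$ for $j\ge j_0$.

Assume \eqref{eq:hyp}. By Fact \ref{fact:fw}, $\pi$ divides
$\gamma_y(k+j+p)-\gamma_y(k+j)$ for $j_0\le j\le J-p$. This difference is a
linear recurrence sequence in $k+j$ that is not eventually zero. So for a
suitable fixed $J$ one of these values is nonzero, and $\pi=o(\rho(k))$. Hence
there is $k_1$ such that, for $k>k_1$, \eqref{eq:hyp} implies
$\pi\le|W_s(k-1)|/2$. Then \eqref{eq:hyp} holds at $k-1$ with the same $\pi$.
Descending to $k_1$ gives $\pi\le|W_s(k_1)|/2$, which bounds $k$.

\emph{Case 2: every $\gamma_y$ is bounded.} A \emph{link} of height $k$ is the
factor running from the start of an $s$-tile of height $k$ to the end of the
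next one. If the two tiles have the same parent, the link occurs in $W_s(k+2)$.
Otherwise their parents meet at a vertex $y$. The link is then determined by
$k$, the states of the parents, and the factor between the anchors of $y$.

Fix the state of the last common ancestor and the two letters at which the paths
separate. There are finitely many choices. For large $k$, the above data are
then ultimately periodic in the number of levels below this ancestor, with
period and preperiod independent of $k$. So there is $J$ such that, for large
$k$, every link of height $k$ occurs in $W_s(k+J)$. Under \eqref{eq:hyp}, all
these links have period $\pi$. Consecutive links share a factor $W_s(k)$ longer
than $\pi$, so the union of the links of any one depth has period $\pi$. These
unions are arbitrarily long, contradicting (A). \qed
\end{proof}

\subsection{Polynomial segments}\label{sec:poly}
Let $R$ be normal of order $K^d$ with $d\ge1$. Large shadows now have lengths
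bounded below. The numbers of large pieces and of large gaps are nondecreasing
in the depth, so they stabilize. From then on, each large node has exactly one
large child. By (N1), a sufficiently deep large node $u$ has the same state as
its large child $u\sigma$.

Let $f(K)$ be the last point of the tile of $u\sigma^{K-|u|-1}$. The part of the
tile of $u$ to the right of $f(K)$ is a union of consecutive intervals
\[
 V(1),\ V(2),\ \ldots,\ V(K-|u|-1).
\]
Here $V(k)$ runs from the last point of the tile of height $k$ on the path
$u\sigma^*$ to the last point of the tile of height $k+1$. The factor of $z$ on
$V(k)$ does not depend on $K$, and its length is eventually a polynomial in $k$.
If this polynomial is nonzero of degree $d-1$, we call the union a \emph{right
ramp}, with \emph{foot} $f$ and \emph{steps} $V(k)$. Left ramps are defined
symmetrically, and we state arguments for right ramps only. The shadow of $R$ is
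tiled by the shadows of finitely many ramps and large gaps. The same description
applies, at its own order, to any tile of unbounded polynomial span.

\begin{lemma}\label{lem:profile}
In a ramp, the longest gap of $V(k)$ has length asymptotic to $\gamma k^h$, for
some $\gamma>0$ and $1\le h<d$. In particular, a segment of unbounded polynomial
span contains arbitrarily long gaps.
\end{lemma}
\begin{proof}
We show by induction on $d$ that the gaps in the steps are unbounded. If $d=1$,
the steps have bounded length and their factors are ultimately periodic in $k$.
This contradicts (A), so there is no such ramp. If $d>1$, a step consists of a
fixed number of gaps and tiles, one of which has unbounded length. If it is a
tile, it contains a large gap or a ramp of smaller order, and the claim follows.

Each kind $t$ occurring in the steps gives gaps of $V(k)$ of lengths $g_t(i)$
with $i\le k$, including one with $i=k-O(1)$. So the longest gap is asymptotic
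to the largest of these eventually polynomial functions $g_t(k)$. \qed
\end{proof}

\begin{lemma}\label{lem:ramp}
Let $R\sqsubseteq R'$ both have order $K^d$. After passing to progressions, the
following hold.
\begin{enumerate}
\item[\rm(i)] Every large gap of $R$ is a large gap of $R'$. The shadow of every
ramp of $R$ lies in that of a ramp of $R'$ with the same direction, and their
feet eventually differ by a constant. In particular, the interval of $R$
contains a common ray.
\item[\rm(ii)] If the two ramps have the same shadow, there are an integer $n$
and a common ray $r$ such that $r(K)$ lies in the step $V(K-n)$ and in the ramp
of $R'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact \ref{fact:tame}, we may assume that the distance between the left ends
is eventually a polynomial. Then the same holds for the distance between any two
feet.

(i) All gaps in a ramp have length $o(K^d)$, so the shadow of a ramp cannot
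overlap that of a large gap. Two gaps that overlap are equal. This proves the
claim about gaps.

Take a ramp whose foot has limiting position $y_0$ and whose first $k$ steps
have total length asymptotic to $ck^d$. Take a real interval inside its shadow,
and let $y$ be the end farther from $y_0$. By Lemma \ref{lem:profile}, the
longest gap over this interval has length asymptotic to
\begin{equation}\label{eq:profile}
 \gamma\,(|y-y_0|/c)^{h/d}K^h .
\end{equation}
This quantity depends only on $Z$ and the interval. If ramps of $R$ and $R'$
overlap, it follows that $h=h'$ and that $|y-y_0|$ and $|y-y'_0|$ are
proportional on an interval. Hence $y_0=y_0'$ and the directions agree. Only one
ramp of $R'$ has this foot position and direction, so its shadow contains the
other.

The words that follow the two feet are prefixes of fixed infinite words $\xi$
and $\xi'$. Put $\delta(K)=f(K)-f'(K)=o(K^d)$. For suitable constants
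$0<c_1<c_2$ and all large $K$, we have
\[
 \xi'_{i+\delta(K)}=\xi_i=\xi'_{i+\delta(K+1)}
 \qquad(c_1K^d\le i\le c_2K^d).
\]
If the polynomial $\delta$ were not constant, $\xi'$ would have a period
$o(K^d)$ on this range. The longest gaps near its two ends would then be equal,
contrary to \eqref{eq:profile}. So $\delta$ is constant, and $f$ is a common
ray.

(ii) The lengths of $V(k)$ and $V'(k)$ have the same leading term, of degree
$d-1\ge1$. Their partial sums therefore differ by $O(k^{d-1})$. So there is $m$
such that $V(k)\subseteq V'(k-m)\cup\dots\cup V'(k+m)$ for large $k$, whenever
these steps exist. For $k=K-n$ with $n$ a large constant they do exist, and the
two sides define segments of order $K^{d-1}$. Apply (i) to these segments, and
combine the rays obtained on the different progressions. \qed
\end{proof}

\section{Base conversion and recognizable sets}
\subsection{Base conversion between common rays}\label{sec:between}
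For common rays $a$ and $b$, let $\CC[a,b]$ be the set of pairs
$(w,w')\in\tilde L\times\tilde L'$ of equal length $K$ such that
$\val(w)=\val'(w')$ is a point between $a(K)$ and $b(K)$, inclusive.

\begin{proposition}\label{prop:between}
The relation $\CC[a,b]$ is synchronous.
\end{proposition}
\begin{proof}
We may assume $a\le b$. We use induction on the growth of $b-a$, measured in the
original word length. On a suitable progression, the words of a ray have the
form $uv^nw$. Their values are eventually exponential polynomials in $n$ whose
bases are $1$ and $|v|$-th powers of eigenvalues of the DFA for $\tilde L$. So
only finitely many $\lambda$ occur in the orders $K^d\lambda^K$, and the
induction is well founded.

If $b-a$ is bounded, apply the two successor relations a bounded number of times
to the pairs representing $a$. Otherwise pass to progressions. Let $R$ and $R'$
be the normal segments between $a$ and $b$ in the two systems, and let $\rho$ be
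their order. The preceding lemmas apply in both directions.

\emph{Exponential order.} For a pair of nodes $(u,u')$ of equal depth, let
$\CC_{u,u'}$ be the set of nonempty pairs $(v,v')$ with
$(uv,u'v')\in\CC[a,b]$. It depends only on the type.

Suppose that $(u,u')$ is not an overlap. If the shadows are disjoint, then
$\CC_{u,u'}$ is finite. Otherwise they meet in a single real number $y$. If one
tile is small, it lies between the anchors of $y$ in its own system. If both are
large, say with $u$ to the left of $y$, their common points lie between the left
anchor of $y$ in $R'$ and the right anchor of $y$ in $R$. By Lemma
\ref{lem:anchor}, in either case the common points lie between two common rays
at distance $o(\rho)$. So $\CC_{u,u'}$ is synchronous by induction.

For an overlap, $\CC_{u,u'}$ is the union of a finite set and the sets
$(\sigma,\sigma')\,\CC_{u\sigma,u'\sigma'}$ over all pairs of children. By Lemma
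\ref{lem:finite}, this is a finite right-linear system with regular constant
terms. Its unique solution is regular, and the root pair gives $\CC[a,b]$.

\emph{Polynomial order $K^d$.} By Lemma \ref{lem:ramp}, the two segments have
the same large gaps, and their ramps are paired with equal shadows. Take such a
pair, with nodes $u,u'$ of equal depth, loop letters $\sigma,\sigma'$ and feet
$f,f'$. Replacing $uv$ by $u\sigma v$ leaves the distance from the value to the
foot unchanged, and likewise in $R'$. Since $f-f'$ is eventually constant,
inserting $(\sigma,\sigma')$ after $(u,u')$ preserves equality of values for all
sufficiently long pairs.

Let $r$ be the common ray of Lemma \ref{lem:ramp}(ii), and put
$\ell(K)=r(K)-f(K)$. Applying the insertion to the representations of $r(K-1)$
shows that $r^-(K):=f(K)+\ell(K-1)$ is a common ray. Its distance from $r$ is
$O(K^{d-1})$. By induction, the pairs of $\CC[r^-,r]$ longer than a large
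constant $K_0$ form a regular language $(u,u')Q$. Hence
\[
 (u,u')(\sigma,\sigma')^*Q
\]
is a regular subset of $\CC[a,b]$. At length $K$ it covers all points from
$f(K)+\ell(K_0)$ to $r(K)$.

We do this for every ramp. The feet, the rays $r$, the ends of large gaps, and
$a,b$ are finitely many common rays. Each point not yet covered is at bounded
distance from a foot, or lies between two of these rays at distance $o(K^d)$.
The successor relations and the induction hypothesis cover these points. \qed
\end{proof}

\subsection{Compression ratio}\label{sec:ratio}
Proposition \ref{prop:between} compares words of equal length. The next theorem
shows that the lengths in the two systems can be aligned.

\begin{theorem}\label{thm:ratio}
Suppose that a set which is not ultimately periodic is recognizable in both
$\CS$ and $\CS'$. Then there is a rational number $\alpha>0$ such that
\[
 |\conv(w)|=\alpha|w|+O(1)\qquad(w\in L).
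\]
In particular, $\ind(L)=\ind(L')^\alpha$ and $\pd(L)=\pd(L')$.
\end{theorem}
\begin{proof}
Let $Z$ be the set of $P$-breaks of this set, for an admissible $P$. It is
infinite, recognizable in both systems, and satisfies (A). Let $R$ and $R'$ be
the \emph{full} segments, which consist of all words with value in $Z$. The
lengths of the words of $\rep_\CS(Z)$ contain an arithmetic progression. So the
span of $R$ is $\Theta(C_L^\le(K))$, and it is asymptotic to $C_L^\le(K)$ if $L$
is polynomial. We make both segments normal, using lengths divisible by the
block length. This does not affect the conclusion.

\emph{Case 1: one language is polynomial.} By Lemma \ref{lem:profile}, the gaps
of $Z$ are unbounded. A \emph{record} is a gap longer than all earlier ones. For
a record, let $K$ and $K'$ be the least lengths at which its right end can be
represented in the two systems.

Let $j_t$ be the least depth at which the kind $t$ appears. A long record has
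length $g_t(i)$ with $g_t$ unbounded, and hence eventually strictly increasing.
A gap of length $g_t(K-1-j_t)$ occurs earlier, so $K-j_t\le i\le K$. Thus each
$K$ has boundedly many records. The longest gap at length $K$ is eventually
$\max_tg_t(K-j_t)$, which is strictly increasing. So each large $K$ has at least
one record.

This reasoning applies to both systems, whatever their growth. Counting records
gives $K'=\Theta(K)$. Hence both languages are polynomial of the same degree.
Write $C_L^\le(k)=ck^d+O(k^{d-1})$ and $C_{L'}^\le(k)=c'k^d+O(k^{d-1})$. The
length formula follows with $\alpha=(c/c')^{1/d}$.

Each long record gives an equation $g_t(i)=g'_{t'}(i')$ with $i'\sim\alpha i$.
For a pair $(t,t')$ that occurs infinitely often, the two polynomials have the
same degree. Their two leading coefficients then give
$i'=\alpha i+\beta_{t,t'}+o(1)$ for a constant $\beta_{t,t'}$. By the pigeonhole
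principle, there is $p\ge1$ such that, infinitely often, two records with the
same $(t,t')$ have arguments $i$ and $i+p$. So $\alpha p$ is an integer.

\emph{Case 2: both languages are exponential.} Let the orders be
$\rho(K)=K^d\lambda^K$ and $\rho'(K)=K^{d'}\lambda'^K$. If
$\log\lambda/\log\lambda'$ is rational and $d=d'$, the length formula follows.
Suppose otherwise. Then every tail of the sequence $K\log\lambda+(d-d')\log K$
is dense modulo $\log\lambda'$. Indeed, for an irrational ratio, the first term
is nearly dense on long windows of fixed length, on which the second is nearly
constant. For a rational ratio, the first term vanishes on a progression, along
which the second diverges with increments tending to zero.

Consequently, every $\kappa>0$ is the limit of $\rho'(K')/\rho(K)$ along some
sequence of pairs $K,K'\to\infty$. Along this sequence we divide all positions
by $\rho(K)$, which multiplies the shadows of $R'$ by $\kappa$. Choose $\kappa$
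outside the countable field generated by the vertices of $R$ and $R'$, and so
large that the scaled shadow of $R'$ is longer than that of $R$.

By Remark \ref{rem:gap}, a large gap of $R$ would be a piece of $R'$. Its right
end would give $y=\kappa y'$ for nonzero vertices $y,y'$, which is impossible.
So $R$ has no large gap. Its vertices are then dense in its shadow, and no large
gap of $R'$ overlaps that shadow.

Take $s$ and $\eta$ from Lemma \ref{lem:period}, and let $I$ be the shadow of a
node with state $s$. There is a constant $E$ such that, for large $j$, each
subinterval of $I$ of length $E\lambda^{-j}$ contains in its interior the shadow
of an $s$-tile of depth $j$. Choose a depth $j'$ at which the large tiles of
$R'$ have scaled lengths between $E\lambda^{-j}$ and $E'\lambda^{-j}$, where
$E'$ is independent of $j$. The number of these tiles inside $I$ tends to
infinity with $j$.

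For large $j$, two of them therefore have the same state, have left ends
$\kappa y_1'\ne\kappa y_2'$, and contain $s$-tiles of depth $j$ with left ends
$y_1,y_2$ such that
\[
 |(y_1-\kappa y'_1)-(y_2-\kappa y'_2)|<\eta\lambda^{-j}/2 .
\]
The left-hand side is nonzero by the choice of $\kappa$. The two tiles of $R'$
carry the same word. So, far along our sequence, $W_s(K-j)$ occurs twice in that
word at a positive distance less than $\eta\rho(K-j)$. This contradicts Lemma
\ref{lem:period}. \qed
\end{proof}

\begin{remark}
For exponential languages, the equality $\ind(L)=\ind(L')^\alpha$ is the theorem
of Cobham and Durand \cite{Cobham,Durand}. We have not used that theorem.
\end{remark}

\subsection{The conversion theorem}\label{sec:main}
\begin{theorem}[The conversion theorem]\label{thm:main}
Let $\CS$ and $\CS'$ be arbitrary ANSs, let $X$ be $\CS$-recognizable, and let
$P$ be admissible for $X$. Then $X$ is $\CS'$-recognizable if and only if the
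restriction of $\conv$ to $\rep_\CS(\partial_PX)$ is rational.
\end{theorem}
\begin{proof}
Put $Z=\partial_PX$. If the restriction is rational, then $Z$ is
$\CS'$-recognizable. For any recognizable set $Y$ and any $m$, an automaton
reading the representation of $n$ can compute $|Y\cap[0,n)|$ modulo $m$. It
stores, for each state of a DFA for the representations of $Y$, the number
modulo $m$ of words that precede the current prefix in radix order and lead to
that state. Taking $Y=\nat$ shows that residue classes are recognizable. The
characteristic word of $X$ satisfies
\[
 x_n\equiv x_{n\bmod P}+|\{i\in Z\mid i<n,\ i\equiv n \bmod P\}|\pmod 2,
\]
so $X$ is $\CS'$-recognizable.

Conversely, let $X$ be recognizable in both systems. We may assume that $Z$ is
infinite, so $X$ is not ultimately periodic. Write $\alpha=p'/p$ in Theorem
\ref{thm:ratio}. Read $\tilde L$ in blocks of length $p$ and $\tilde L'$ in
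blocks of length $p'$. The shortest representations of any integer now differ in
length by at most some constant $m$.

Let $R'$ be the full segment of $\CS'$. Let $R$ consist of the words with value
in $Z$ that begin with $m$ padding blocks. Then $R\sqsubseteq R'$, the two
orders are equal, and both left ends are the constant common ray $a=\min Z$.
Whenever we pass to progressions, we keep the lengths divisible by the block
length.

We claim that some common ray $b$ tends to infinity. If the order is
exponential, Lemma \ref{lem:anchor} gives one, namely the left anchor of the
right end of $R$. If it is polynomial, the two spans are asymptotically equal.
Every node on the padding path then has the whole shadow. So each segment has a
single ramp, the two ramps have the same shadow, and Lemma \ref{lem:ramp}(ii)
gives $b$.

By Proposition \ref{prop:between}, $\CC[a,b]$ is synchronous. Every element of
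$Z$ lies below $b(K)$ for large $K$. Expanding the blocks and erasing the
padding therefore turns $\CC[a,b]$ into the graph of the required restriction,
which is thus rational. \qed
\end{proof}

\begin{example}
The two orders on $\{a,b\}$ define two ANSs on $\{a,b\}^*\setminus a^*b^*$ with
different recognizable sets \cite{LR}. Their conversion preserves length but is
not rational. The set $\{C^\le_L(k)\mid k\in\nat\}$ is recognizable in both and
is not ultimately periodic. So the restriction to $\partial_PX$ in Theorem
\ref{thm:main} cannot be dropped.
\end{example}

\section{Systems with the same recognizable sets}\label{sec:same}
We say that $X$ has \emph{no long periodic stretches} if no nonempty word has
all its powers in the characteristic word of $X$. This holds when that word is
uniformly recurrent and not periodic, as the Thue--Morse and Fibonacci words
are.

\begin{corollary}\label{cor:unique}
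If a set with no long periodic stretches is recognizable in both $\CS$ and
$\CS'$, then $\conv$ is rational on all of $L$.
\end{corollary}
\begin{proof}
Call the set $X$. The integer $1$ is admissible, and $\partial_1X$ is infinite
with bounded gaps. Apply Theorem \ref{thm:main}. Composing with the successor
relations shows that $\conv$ is rational on each translate of $\partial_1X$.
Finitely many translates cover all but finitely many integers. \qed
\end{proof}

\begin{definition}
An infinite regular language $L$ is \emph{growing} if, for every word $u$, the
counting function of $u^{-1}L$ takes each positive value only finitely often.
\end{definition}

The languages of the integer bases and of the Fibonacci system are growing. So
is every language whose trim DFA is strongly connected and has index greater
than $1$.

\begin{theorem}\label{thm:same}
Let $\CS$ be an ANS on a growing language. There is an $\CS$-recognizable set
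$X_\CS$ such that the following are equivalent for every ANS $\CS'$:
\begin{enumerate}
\item[\rm(i)] $X_\CS$ is $\CS'$-recognizable;
\item[\rm(ii)] every $\CS$-recognizable set is $\CS'$-recognizable;
\item[\rm(iii)] $\CS$ and $\CS'$ have the same recognizable sets;
\item[\rm(iv)] the base conversion from $\CS$ to $\CS'$ is rational.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i) are
immediate. By Corollary \ref{cor:unique}, it suffices to construct a
recognizable set with no long periodic stretches.

The normalization in \S\ref{sec:rays} does not use (A), so we can apply it to
$Z=\nat$ and $R=\tilde L$. Taking longer blocks, we also make idempotent the map
that sends a live state to its first child. The \emph{level} of $n$ is the
number of blocks after the first difference between representations of $n$ and
$n+1$ of equal length. Let $X_\CS$ be the set of integers of even level. It is
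recognizable because the successor relation is synchronous.

For any $k\ge2$, every sufficiently long interval of integers contains a tile of
height $k+3$. By (N1), it contains a tile of height $k+2$ whose state $s$ is its
own child. Since $L$ is growing, $C_q(k)\to\infty$ for every live $q$. Hence $s$
has at least two children, counted as nodes. Let $q$ be the state of the second
child, and let $q_1$ be the first child of $q$.

Inside our tile there are tiles with state $q$ of heights $k+1$ and $k$,
preceded by integers of levels $k+1$ and $k$. Both begin with a tile of state
$q_1$ and height $k-1$. The levels inside a tile, except at its last integer,
depend only on its state and height. So the characteristic word of $X_\CS$ on
our interval contains both $0v$ and $1v$, for a word $v$ of length
$C_{q_1}(k-1)-1$. Its least period therefore exceeds $|v|$, which tends to
infinity with $k$. \qed
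\end{proof}

\begin{example}
For $a<b$, the conversion from $a^*b^*$ to $b^*a^*$ is $a^ib^j\mapsto b^ja^i$.
It preserves regularity in both directions, so the two systems recognize the
same sets. It is not rational. On a long input $a^nb^n$, a transducer would use
a cycle reading $a$'s and a later cycle reading $b$'s. Pumping shows that the
first writes $a$'s and the second writes $b$'s, which is the wrong order. Thus
Theorem \ref{thm:same} needs a hypothesis on the language, whereas Theorem
\ref{thm:main} does not.
\end{example}

\section{Conclusion}
Theorem \ref{thm:main} describes the common recognizable sets of any two ANSs:
the base conversion is finite-state wherever such a set departs from a fixed
period. The Cobham--Durand theorem is the case in which the compression ratio
rules out an infinite set of this kind. In \S\ref{sec:same} we deduced that an
ANS on a growing language is determined, up to finite-state conversion, by one
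of its recognizable sets. For instance, an ANS in which the Thue--Morse set is
recognizable has exactly the recognizable sets of the binary system.

Our proof gives no bound on the size of the transducer. It would be useful to
bound it in terms of the automata for the two systems and for the common set.

\begin{thebibliography}{99}
\bibitem{AS} Allouche, J.-P., Shallit, J.: Automatic Sequences. Cambridge
University Press (2003)
\bibitem{Barany} B\'ar\'any, V.: Invariants of automatic presentations and
semi-synchronous transductions. In: STACS 2006, LNCS 3884, 289--300
\bibitem{Bes} B\`es, A.: An extension of the Cobham--Sem\"enov theorem.
J. Symbolic Logic 65 (2000) 201--211
\bibitem{CCDO} Carton, O., Couvreur, J.-M., Delacourt, M., Ollinger, N.: Linear
recurrence sequence automata and the addition of abstract numeration systems.
arXiv:2406.09868
\bibitem{Cobham} Cobham, A.: On the base-dependence of sets of numbers
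recognizable by finite automata. Math. Systems Theory 3 (1969) 186--192
\bibitem{Durand} Durand, F.: Cobham's theorem for substitutions. J. Eur. Math.
Soc. 13 (2011) 1799--1814
\bibitem{DurandHD0L} Durand, F.: HD0L $\omega$-equivalence and periodicity
problems in the primitive case. arXiv:1111.0650
\bibitem{DR} Durand, F., Rigo, M.: Syndeticity and independent substitutions.
Adv. Appl. Math. 42 (2009) 1--22
\bibitem{ER} Ehrenfeucht, A., Rozenberg, G.: Repetition of subwords in D0L
languages. Inform. Control 59 (1983) 13--35
\bibitem{FW} Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions.
Proc. Amer. Math. Soc. 16 (1965) 109--114
\bibitem{Frougny} Frougny, C.: On multiplicatively dependent linear numeration
systems, and periodic points. RAIRO Theor. Inform. Appl. 36 (2002) 293--314
\bibitem{KS} Klouda, K., Starosta, \v{S}.: An algorithm for enumerating all
infinite repetitions in a D0L-system. J. Discrete Algorithms 33 (2015) 130--138
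\bibitem{LR} Lecomte, P., Rigo, M.: Numeration systems on a regular language.
Theory Comput. Syst. 34 (2001) 27--44
\bibitem{RM} Rigo, M., Maes, A.: More on generalized automatic sequences.
J. Autom. Lang. Comb. 7 (2002) 351--376
\bibitem{Sak} Sakarovitch, J.: Elements of Automata Theory. Cambridge University
Press (2009)
\bibitem{SS} Salomaa, A., Soittola, M.: Automata-Theoretic Aspects of Formal
Power Series. Springer (1978)
\bibitem{Sinya} Sin'ya, R.: Text compression using abstract numeration system on
a regular language. arXiv:1308.0267
\bibitem{Solomyak} Solomyak, B.: Dynamics of self-similar tilings. Ergodic
Theory Dynam. Systems 17 (1997) 695--738
\end{thebibliography}
\end{document}
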